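\documentclass[10pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Sparse Quadratic Discriminant Analysis for Contaminated Elliptical Data with Arbitrary Scatter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider sparse quadratic discriminant analysis (QDA) for two elliptical classes when a fraction $\eps$ of the training data is contaminated. With sparsity $s$, dimension $p$ and sample size $n$, put $\rho=\sqrt{s\log p/n}+\sqrt{s/p}+\eps$. We construct a classifier whose excess risk is of order $\rho$ in general, $\rho^2\log(1/\rho)$ for separated classes, and $\rho^2$ when the scatter matrices differ in at least three directions. No bound on the eigenvalues of the scatter matrices is needed, and the first and third rates hold for arbitrarily heavy tails. All three rates are minimax optimal when $n\le p\log p$ and $4\le s\le\sqrt p$. This classifier uses exhaustive search. For bounded eigenvalues and $n\gtrsim s^2\log p\log n$, a polynomial-time version based on spatial signs satisfies the same bounds with $\sqrt\eps$ in place of $\eps$.
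\end{abstract}

\section{Introduction}

Classifiers for images, financial records and gene expression profiles are often trained on data with many variables, heavy tails, strong correlations and some faulty observations. A standard starting point is the QDA rule. For classes with centers $\mu_1,\mu_2$ and covariance matrices $\Sigma_1,\Sigma_2$, the oracle rule $G_Q$ assigns $z$ to class 1 when
\begin{equation}\label{eq:Q}
Q(z)=(z-\mu_1)^TD(z-\mu_1)-2\beta^T\Big(z-\frac{\mu_1+\mu_2}{2}\Big)-\ell>0,
\end{equation}
where $D=\Sigma_2^{-1}-\Sigma_1^{-1}$, $\beta=\Sigma_2^{-1}(\mu_2-\mu_1)$ and $\ell=\log(|\Sigma_1|/|\Sigma_2|)$.

When $p$ exceeds $n$, this rule can be learned only under structural conditions. \citet{LS} take the covariance matrices and the mean difference to be sparse, while \citet{JWL} place sparsity on the coefficients of the rule. For Gaussian classes with bounded eigenvalues and $s$ nonzero entries in $(D,\beta)$, \citet{CZ} bound the excess risk by $s\log p\log^2n/n$ and prove a lower bound $s\log p/n$.

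For elliptical classes, \citet{Bose} multiply $\ell$ by a fitted constant, and \citet{HJP} give each observation its own scale. In fixed dimension, \citet{Zab} estimates the radial link in the Bayes rule, and \citet{Cen} treat cellwise outliers. In high dimension, spatial signs were applied to linear discriminant analysis by \citet{ZF} and to QDA by \citet{SF}; see also \citet{Feng}. The main theorem of \citet{SF} is the closest result to ours. It states that their SSQDA classifier $G_{\widetilde Q}$ satisfies
\begin{equation}\label{eq:SF}
\E\{R(G_{\widetilde Q})-R(G_Q)\}\lesssim\frac1{\log p}+s\log n\,K_{n,p},\qquad K_{n,p}=\sqrt{\frac{\log p}{n}}+\sqrt{\frac1p},
\end{equation}
where $R$ is the misclassification probability. For Gaussian data they obtain $s^2\log^2n\,K_{n,p}^2$. The analysis uses bounded eigenvalues, a concentrated radius, a margin condition and clean samples. SSQDA also rescales by the trace of the sample covariance matrix, which one outlier can make arbitrarily large.

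Estimation under contamination is better understood. Depth estimators have optimal error for location and scatter \citep{CGR} and for regression \citep{Gao}, and semidefinite programs give efficient sparse estimators \citep{BDLS}. We know of no excess risk bound for sparse QDA with contaminated samples.

This paper gives such bounds and shows that they are sharp. Our classifier multiplies $\ell$ by an estimate of the scale of the point being classified, and fits the coefficients by a bounded criterion. It improves on \eqref{eq:SF} in three ways.
\begin{enumerate}
\item It tolerates contamination. For separated classes the cost is $\eps^2$ or $\eps^2\log(1/\eps)$, with no dependence on $s$ or $p$, and we prove matching lower bounds.
\item The scatter matrices may be arbitrarily ill conditioned, and the radius need not be concentrated. For Gaussian scale mixtures the benchmark is the Bayes rule itself.
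\item On the model of \citet{SF}, the bound \eqref{eq:SF} becomes $s\log n\,K_{n,p}^2$, which is smaller than their Gaussian bound as well. A polynomial-time version attains this and also tolerates a constant fraction of outliers.
\end{enumerate}

Section \ref{sec:method} describes the classifier and Section \ref{sec:theory} states the results. Section \ref{sec:conc} lists what remains open, and Section \ref{sec:proof} contains the proofs.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\|\cdot\|_0$ for the number of nonzero entries. The Euclidean norm of the $k$ entries of largest modulus of a vector or matrix is $\|\cdot\|_{2,k}$. For $I\subset\{1,\dots,p\}$, $\R^I$ denotes the vectors supported on $I$. If a symmetric matrix $A$ has eigenvalues $|\lambda_1|\ge|\lambda_2|\ge\cdots$, put $\kappa(A)=(\sum_{i\ge3}\lambda_i^2)^{1/2}$. Let $\Lambda(t)=1/(1+e^{-t})$. A \emph{quadratic} is a polynomial of degree at most two. For a function $F$, the rule $G_F$ chooses class 1 exactly when $F>0$. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on the number $M$ of Section \ref{sec:theory}. For matrices, $\asymp$ refers to the semidefinite order.

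\section{Radially adjusted quadratic discriminant analysis under contamination}\label{sec:method}

The two classes have equal prior probabilities. Class $j$ has the law $P_j$ of
\begin{equation}\label{eq:model}
Z=\mu_j+\sqrt\tau\,\Sigma_j^{1/2}W,
\end{equation}
where $\Sigma_j$ is a positive definite scatter matrix, and $\tau>0$ is independent of $W$ with the same unknown law in both classes. We treat two cases together.
\begin{itemize}
\item[(E)] $W$ is uniform on the sphere of radius $\sqrt p$. This is the general elliptical model.
\item[(G)] $W\sim N(0,\Id)$. This gives Gaussian scale mixtures, such as the multivariate $t$ and Cauchy laws.
\end{itemize}
For each $j$ we observe $2n$ independent draws from an arbitrary law $P_j'$ with $\mathrm{TV}(P_j',P_j)\le\eps$, and the two samples are independent. Huber's contamination model is a special case. The risk $R$ is computed under $P_1$ and $P_2$.

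Split each sample into halves. Steps 1 and 2 use the first halves, with empirical laws $\widetilde P_j$. Step 3 uses the second halves, with empirical laws $\widehat P_j$. Let $K$ be a large universal constant and $c_0\le1/8$ a small one. Set
\[
m=\lfloor c_0\min(n/\log p,\ p)\rfloor,\qquad J=\{1,\dots,m\}.
\]
Minimizers are taken up to an additive $1/n$ and chosen measurably. If a step is undefined, we use any fixed rule.

\emph{Step 1: centers.} Let $\hat\mu_j$ be the penalized Tukey median that minimizes
\[
\mu\mapsto\sup_{v\ne0}\Big\{\widetilde P_j\big(v^T(Z-\mu)>0\big)-\tfrac12-K\sqrt{\|v\|_0\log p/n}\Big\}.
\]

\emph{Step 2: scale of an observation.} For $v\in\R^m$, let $\hat\sigma(v)$ be the lower quartile of $|v^T(Z-\hat\mu_1)_J|$ under $\widetilde P_1$. Let $\widehat V$ minimize $\sup_{v\neq0}|\log\{\hat\sigma(v)^2/v^TVv\}|$ over positive definite $V$, and put
\[
T(z)=m^{-1}(z-\hat\mu_1)_J^T\widehat V^{-1}(z-\hat\mu_1)_J .
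\]
The matrix $\widehat V$ need not be consistent. Accuracy up to constant factors already makes $T(Z)$ nearly proportional to $\tau$, which is why no eigenvalue condition is required.

\emph{Step 3: coefficients.} For $\theta=(\bE,\gamma,h)$ with $\bE$ symmetric, $\gamma\in\R^p$ and $h\in\R$, let $|\theta|=\|\bE\|_0+\|\gamma\|_0$ and
\[
Q_\theta(z)=(z-\hat\mu_1)^T\bE(z-\hat\mu_1)-2\gamma^T\Big(z-\frac{\hat\mu_1+\hat\mu_2}2\Big)-hT(z),\qquad
\eta_\theta=\Lambda\Big(\frac{Q_\theta}{2T}\Big),
\]
with $\eta_\theta=1/2$ where $T=0$. Define $\pi(\theta)=K\sqrt{(1+|\theta|)\log p/n}$ and
\[
\Xi(\theta,\theta')=\widehat P_1\big[(1-\eta_\theta)\one\{Q_{\theta'}>0\}\big]-\widehat P_2\big[\eta_\theta\one\{Q_{\theta'}>0\}\big].
\]
With $\Theta=\{\theta:|\theta|\le m/4\}$, let $\hat\theta=(\widehat D,\hat\beta,\hat\ell)$ minimize over $\Theta$ the criterion
\begin{equation}\label{eq:crit}
\Psi(\theta)=\pi(\theta)+\sup_{\theta'\in\Theta-\Theta}\big\{|\Xi(\theta,\theta')|-\pi(\theta')\big\}.
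\end{equation}
The classifier is $\widehat G=G_{Q_{\hat\theta}}$. It uses no knowledge of $s$, $\eps$ or the law of $\tau$. Testing residuals on the sets where two candidates differ is the idea of \citet{Yat}, and is close to regression depth \citep{Gao}.

The polynomial-time version $\widehat G_{\rm poly}$ takes $\widehat V=\Id$ and computes the centers by an iterated robust mean. It estimates $(D,\beta)$ from spatial signs by robust hard thresholding, and then minimizes \eqref{eq:crit} over a two-dimensional grid. Section \ref{sec:poly} gives the construction.

\section{Theoretical results}\label{sec:theory}

We bound first the error of the coefficients and then the classification error. Define $D,\beta,\ell$ from the scatter matrices as in \eqref{eq:Q}, and let
\[
A_0=\Sigma_1^{1/2}D\Sigma_1^{1/2},\qquad\delta_0=\Sigma_1^{-1/2}(\mu_2-\mu_1),\qquad\Delta(\tau)=\|A_0\|_F+\|\delta_0\|/\sqrt\tau .
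\]
Fix $M\ge2$ and an integer $s\ge1$.

\begin{assumption}[Sparsity]\label{a:sparse}
$\|D\|_0+\|\beta\|_0\le s$.
\end{assumption}
\begin{assumption}[Comparable classes]\label{a:comp}
$\|A_0\|_F\le M$, $\|\delta_0\|\le M$ and $\Sigma_2\preceq M\Sigma_1$.
\end{assumption}
\begin{assumption}[Small radii]\label{a:rad}
$P(\tau\le1)\ge1/2$ and $\E\tau^{-2}\le M$.
\end{assumption}

Assumption \ref{a:comp} is affine invariant and does not restrict the spectrum of $\Sigma_1$. The first part of Assumption \ref{a:rad} is a normalization. The second limits the mass near the center and says nothing about the tails. It holds for every multivariate $t$ law, with $M$ depending on the degrees of freedom.

Let $\cP_0$ consist of all models \eqref{eq:model} that satisfy these assumptions, together with all admissible $P_1',P_2'$. We consider two subclasses and three rate functions:
\[
\begin{array}{lll}
\cP_0:&\text{no further condition},&\Phi_0(t)=t,\\[2pt]
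\cP_1:&\E\{1/\Delta(\tau)\}\le M,&\Phi_1(t)=t^2\log(2+1/t),\\[2pt]
\cP_2:&\kappa(A_0)\ge1/M,&\Phi_2(t)=t^2 .
\end{array}
\]
The condition for $\cP_1$ holds if $\|A_0\|_F\ge1/M$, whatever the tails, and also if $\|\delta_0\|\ge\E\sqrt\tau/M$. In particular $\cP_2\subset\cP_1$. Throughout,
\[
\rho=\sqrt{\frac{s\log p}n}+\sqrt{\frac sp}+\eps .
\]

\begin{theorem}\label{t:est}
Suppose that Assumptions \ref{a:sparse}--\ref{a:rad} hold and $\rho\le c$. Put $a=m^{-1}\tr(\widehat V^{-1}\Sigma_{1,JJ})$. With probability at least $1-C/p$, we have $a\asymp1$ and
\[
\big\|\Sigma_1^{1/2}(\widehat D/a-D)\Sigma_1^{1/2}\big\|_F+\big\|\Sigma_1^{1/2}(\hat\beta/a-\beta)\big\|\lesssim\rho .
\]
\end{theorem}

The factor $a$ appears because \eqref{eq:model} determines the scatter matrices only up to a common scale.

In case (G), let $R^*$ be the Bayes risk. In case (E), let $R^*$ be the infimum of the risks of all measurable rules that use at most $s$ coordinates. The oracle QDA rule uses at most $s$ coordinates. Hence $R^*\le R(G_Q)$ in both cases, for every common scaling of $\Sigma_1,\Sigma_2$ in \eqref{eq:Q}. The next theorem is our main result.

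\begin{theorem}\label{t:main}
For $i=0,1,2$,
\[
\sup_{\cP_i}\ \E\{R(\widehat G)-R^*\}\lesssim\Phi_i(\rho).
\]
In particular, on $\cP_2$ the excess risk is at most $C(s\log p/n+s/p+\eps^2)$.
\end{theorem}

If one compares only with $G_Q$, the slow rate on $\cP_0$ also follows from empirical risk minimization. That argument pays $\eps$ for contamination. The substance of the theorem lies in the two quadratic rates, which cannot be improved in high dimension.

\begin{theorem}\label{t:lower}
Let $p\ge C$, $4\le s\le\sqrt p$ and $\rho_0=\sqrt{s\log p/n}+\eps\le1$.
\begin{enumerate}
\item[(a)] For $i=0,1,2$, every classifier $G$ built from the training data satisfies $\sup_{\cP_i}\E\{R(G)-R^*\}\gtrsim\Phi_i(\rho_0)$. This holds already for Gaussian classes with $\Sigma_1=\Id$.
\item[(b)] If the condition $\E\tau^{-2}\le M$ is removed, the minimax excess risk over $\cP_2$ is at least $c\eps$.
\end{enumerate}
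\end{theorem}

When $n\le p\log p$ we have $\rho\le2\rho_0$, so Theorems \ref{t:main} and \ref{t:lower} determine the minimax rate on each class up to constants. Part (b) shows that a quadratic cost of contamination requires some control of small radii.

\begin{theorem}\label{t:poly}
Suppose also that $M^{-1}\Id\preceq\Sigma_1\preceq M\Id$ and $n\ge Cs^2\log p\log n$. Given $s,\eps$ and $M$, the classifier $\widehat G_{\rm poly}$ is computable in time polynomial in $n$ and $p$. On $\cP_i$, $i=0,1,2$, it satisfies
\[
\E\{R(\widehat G_{\rm poly})-R^*\}\lesssim\Phi_i(\rho_1),\qquad\rho_1^2=\frac{s\log p}n+\frac sp+\eps .
\]
\end{theorem}

\begin{remark}[Comparison with \eqref{eq:SF}]
For large $n$ and $p$, the model of \citet{SF} lies in $\cP_1$ and meets the conditions of Theorem \ref{t:poly}. To see this, take twice their covariance matrices as scatter matrices. Then $\E\tau=1/2$, so $P(\tau\le1)\ge1/2$. Their norm and eigenvalue bounds give Assumption \ref{a:comp}.

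Their radial conditions give $\E\tau^{-k/2}\lesssim(\E\tau^{-1/2})^k$ for $k=2,4$, and $\Var\tau\lesssim p^{-1/2}$. Splitting at $\tau=1/4$ and using the Chebyshev and Cauchy--Schwarz inequalities yields $\E\tau^{-1/2}\le2+Cp^{-1/4}\E\tau^{-1/2}$. Assumption \ref{a:rad} follows.

Their condition $s\log n\,K_{n,p}\lesssim1$ gives our sample size condition and $s\lesssim\sqrt p$. Under class 1 their oracle statistic therefore satisfies $\E|Q|\lesssim\Delta(1)+|\tr A_0|\,\E|2\tau-1|\lesssim\Delta(1)$. They assume that $Q$ has a bounded density near zero, so $\Delta(1)\gtrsim1$ and $\E\{1/\Delta(\tau)\}\le\E(1+\sqrt\tau)/\Delta(1)\lesssim1$.

Thus, for $\eps=0$, Theorems \ref{t:main} and \ref{t:poly} each replace the right side of \eqref{eq:SF} by $s\log n\,K_{n,p}^2$.
\end{remark}

\section{Conclusion}\label{sec:conc}

We have found the minimax excess risk of high-dimensional sparse QDA for contaminated elliptical samples, without conditions on the spectrum of the scatter matrices. The results are theoretical, and we report no numerical experiments.

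Three questions remain open. We have not shown that the term $s/p$ is necessary when $n>p\log p$. Our contamination is independent across observations, so an adversary who sees the sample is not covered. Finally, the polynomial-time classifier pays $\eps$ where the optimal one pays $\eps^2$. For sparse Gaussian mean estimation with unknown covariance, \citet{DKKPP} give statistical query evidence that efficient methods need about $s^4$ observations to beat the error $\sqrt\eps$. A similar barrier may apply here, but we do not prove one.

\section{Appendix: Proofs of Theorems}\label{sec:proof}

In the upper bounds we assume that $\rho$, or $\rho_1$, is below a small constant, since otherwise the risk bounds are trivial. In particular $n$ and $p$ are large.

\subsection{Useful lemmas}

We use three published inequalities, all with universal constants.
\begin{itemize}
\item[(T1)] For a class of $[0,1]$-valued functions of VC-subgraph dimension $d\ge1$, the empirical and true means differ uniformly by at most $C\sqrt{(d+x)/n}$ with probability at least $1-e^{-x}$. This combines Theorems 2.6.7 and 2.14.1 of \citet{VW} with the bounded differences inequality.
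\item[(T2)] For a real random variable $X$, $P(|X|\le t)\le Ct\int_0^{1/t}|\E e^{\mathrm iuX}|\,du$ \citep{Ess}.
\item[(T3)] For a nonzero quadratic $F$ in a Gaussian vector, $P(|F|\le t\|F\|_{L^2})\le C\sqrt t$ \citep{CW}.
\end{itemize}

\begin{lemma}\label{l:gauss}
Let $f$ and $H$ be quadratics in a standard Gaussian vector $g$, with $\E f=0$ and $\Var f=\sigma^2$. Let $\kappa$ be the value of $\kappa(\cdot)$ at the matrix of the quadratic part of $f$. Put
\[
\omega(t)=\min\{1,\ (t/\sigma)\log(2+\sigma/t),\ t/\kappa\},
\]
omitting undefined terms. If $\|H\|_{L^2}\le d\le c$, then $\E[|H|e^{|H|}\one\{|f|\le|H|\}]\lesssim d\,\omega(d)$.
\end{lemma}

\begin{proof}
\emph{Tilting.} Let $U=g^TAg+b^Tg+U_0$ have $\|U\|_{L^2}\le1$, so that $|\E U|\le1$ and $2\|A\|_F^2+\|b\|^2\le1$. For a small universal $c_1$ we have $\E e^{c_1U}\le2$. The law tilted by $e^{c_1U}$ is $N(\nu,\bC)$ with $\bC=(\Id-2c_1A)^{-1}$ and $\nu=c_1\bC b$, so $\|\nu\|+\|\bC-\Id\|_F\lesssim c_1$. For any quadratic, the tilt therefore moves the mean by at most $1/16$ of the standard deviation. It changes the standard deviation and $\kappa$ by factors in $[1/2,2]$.

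\emph{Small balls.} We show that $P(|f|\le t)\lesssim\omega(t)$ under the weaker condition $|\E f|\le\sigma/8$. After a rotation, $f-\E f=\sum_iy_i$, where the $y_i=\lambda_i(g_i^2-1)+b_ig_i$ are independent with variances $\sigma_i^2=2\lambda_i^2+b_i^2$. Their characteristic functions satisfy
\[
|\E e^{\mathrm iuy_i}|^{-4}=(1+4\lambda_i^2u^2)\exp\Big(\frac{2b_i^2u^2}{1+4\lambda_i^2u^2}\Big)\ge1+2\sigma_i^2u^2 .
\]
Hence any Gaussian quadratic of variance $v$ has characteristic function of modulus at most $(1+2vu^2)^{-1/4}$. Order the terms by decreasing $|\lambda_i|$ and group them by $i$ modulo 3. Each group has variance at least $2\kappa^2/3$, so (T2) gives the bound $Ct/\kappa$.

For the logarithmic bound we may take $\sigma=1$ and $t\le1/8$. If all $\sigma_i^2\le2/3$, the terms split into two groups of variance at least $1/3$, and (T2) gives $Ct\log(1/t)$. Otherwise, say $\sigma_1^2>2/3$, and let $y'=\sum_{i\ge2}y_i$ have standard deviation $v\le1$. When $|y_1|\le\sigma_1/2$,
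\[
(dy_1/dg_1)^2=4\lambda_1y_1+4\lambda_1^2+b_1^2\ge\sigma_1^2/2 .
\]
So $y_1$ has a bounded density on $[-3/8,3/8]$, and $P(|f|\le t,|y'|\le1/8)\lesssim t$. If $v>0$, tilt by $U=\pm y'/v$. This preserves the law of $y_1$ and its independence from $y'$. Then (T2) gives
\[
P(|f|\le t,|y'|>1/8)\lesssim e^{-c_1/(8v)}\,t\int_0^{1/t}\frac{du}{\sqrt{(1+u)(1+vu)}}\lesssim\frac{e^{-c_1/(8v)}}{\sqrt v}\,t\log\frac1t\lesssim t\log\frac1t .
\]

\emph{Summation.} The small-ball bound applies to $f$ under the tilts $U=\pm H/d$. Thus $P(|f|\le t,|H|\ge ld)\lesssim e^{-c_1l}\omega(t)$ for $l\ge0$. Also $\omega((l+1)d)\le(l+1)\omega(d)$. Summing over the events $ld\le|H|<(l+1)d$ bounds the expectation by $Cd\,\omega(d)\sum_{l\ge0}(l+1)^2e^{(l+1)d-c_1l}$. The series is bounded for $d\le c_1/2$.
\end{proof}

The first bound in the next lemma goes back to \citet{DF}.

\begin{lemma}\label{l:sphere}
For $1\le d\le p/4$, the first $d$ coordinates of $W$ have density $\psi(\|x\|^2)$ with respect to $N(0,\Id_d)$. Here $\psi\le1+Cd/p$, and $\psi$ is $Cp^{-1/2}$-Lipschitz on $[0,\infty)$.
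\end{lemma}

\begin{proof}
In case (G), $\psi=1$. In case (E), with $p'=p-d-2$,
\[
\psi(y)=(2/p)^{d/2}\frac{\Gamma(p/2)}{\Gamma((p-d)/2)}\,e^{y/2}(1-y/p)_+^{p'/2}.
\]
The maximum is at $y=d+2$. By Stirling's formula it equals $\psi_*=\sqrt{p/(p-d)}\,\{1+O(1/p)\}$. For $y=d+2+u\in[0,p)$ we have $|u|\le p'$ and $\psi=\psi_*e^{u/2}(1-u/p')^{p'/2}$. Since $\log(1+x)\le x-x^2/4$ on $(-1,1]$,
\[
|\psi'|=\psi_*\frac{|u|}{2p'}e^{u/2}(1-u/p')^{p'/2-1}\lesssim\frac{|u|}{p'}e^{-u^2/(16p')}\lesssim p^{-1/2}.\qedhere
\]
\end{proof}

We now work in the coordinates $x=\Sigma_1^{-1/2}(z-\mu_1)$. For fixed $\tau$, let $\varphi_1$ and $\varphi_2$ be the densities of $N(0,\tau\Id)$ and $N(\delta_0,\tau(\Id+A_0)^{-1})$. These are the two classes with $W$ made Gaussian. Put
\[
q=Q+\ell=(x-\delta_0)^T(\Id+A_0)(x-\delta_0)-x^Tx,\qquad
f=\log\frac{\varphi_1}{\varphi_2}=\frac q{2\tau}-\frac\ell2,
\]
and let $\eta=\Lambda(f)$ and $q_\tau=q/(\tau\sqrt p)$. Let $I_0$ be the union of the support of $\beta$ and the indices of the nonzero rows of $D$. Then $|I_0|\le s$, and $q$ depends on $z$ only through $z_{I_0}$.

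For $\alpha\in[0,1]$, let $\varphi^{(\alpha)}$ be the density proportional to $\varphi_1^{1-\alpha}\varphi_2^\alpha$. H\"older's inequality gives $\min(\varphi_1,\varphi_2)\le\varphi^{(\alpha)}$. If $I\supset I_0$, the marginal densities of $z_I$ also have log ratio $f$ and obey the same inequality. We keep the same symbols for them. For a quadratic $F=x^TAx+b^Tx+F_0$, define
\[
N(F)=\|A\|_F+|\tr A|+\|b\|+|F_0|,\qquad\|F\|_\tau=\max_\alpha\|F\|_{L^2(\varphi^{(\alpha)})}.
\]
Finally let $u_\tau=1+1/\tau$, so that $\E u_\tau^2\lesssim1$.

\begin{lemma}\label{l:basic}
The following hold for every $\tau>0$.
\begin{enumerate}
\item[(a)] $\|F/\tau-\tr A\|_\tau\lesssim(\|A\|_F+\|b\|+|F_0|)u_\tau$. In particular $\|F/\tau\|_\tau\lesssim N(F)u_\tau$.
\item[(b)] $|\ell|\lesssim\sqrt s$, $\|f\|_\tau\lesssim u_\tau$ and $\|q_\tau\|_\tau\lesssim\sqrt{s/p}\,u_\tau$.
\item[(c)] For some $\alpha$, $f$ has mean zero under $\varphi^{(\alpha)}$. Under this law the quantities in Lemma \ref{l:gauss} satisfy $\sigma\asymp\Delta(\tau)$ and $\kappa\asymp\kappa(A_0)$.
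\item[(d)] Let $I\supset I_0$ with $|I|\le p/4$, and let $p_j$ be the density of $Z_I$ in class $j$ given $\tau$. Then $p_j\le(1+C|I|/p)\varphi_j$ and
\[
|p_1(1-\eta)-p_2\eta|\lesssim\min(\varphi_1,\varphi_2)|q_\tau|,\qquad|p_1-p_2|\lesssim\min(\varphi_1,\varphi_2)\big(|f|e^{|f|}+|q_\tau|\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The eigenvalues of $\Id+A_0$ lie in $[1/M,1+M]$. The law $\varphi^{(\alpha)}$ is $N(\nu,\tau\bC)$ with $\bC=(\Id+\alpha A_0)^{-1}$ and $\nu=\alpha\bC(\Id+A_0)\delta_0$. Thus $\bC\asymp\Id$ and $\|\bC-\Id\|_F+\|\nu\|\lesssim1$. Under this law,
\[
\E F=\tau\tr(A\bC)+\nu^TA\nu+b^T\nu+F_0,\qquad
\Var F=2\tau^2\|\bC^{1/2}A\bC^{1/2}\|_F^2+\tau\|\bC^{1/2}(b+2A\nu)\|^2 .
\]
This proves (a). Since $A_0$ has rank at most $s$ and $\ell=\log|\Id+A_0|$, we have $|\tr A_0|\lesssim\sqrt s$ and $|\ell-\tr A_0|\lesssim\|A_0\|_F^2$. Part (b) now follows from (a) with $F=q$.

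The mean of $f$ is continuous in $\alpha$, nonnegative at $\alpha=0$ and nonpositive at $\alpha=1$. The variance formula and the identity $A_0\nu-(\Id+A_0)\delta_0=-\bC(\Id+A_0)\delta_0$ give $\sigma\asymp\Delta(\tau)$. In standardized coordinates the matrix of $f$ is $\bC^{1/2}A_0\bC^{1/2}/2$, whose singular values are comparable to those of $A_0$. This proves (c).

By Lemma \ref{l:sphere}, $p_j=\varphi_j\psi(y_j)$ with $y_j=(z-\mu_j)_I^T(\tau\Sigma_{j,II})^{-1}(z-\mu_j)_I$. The marginal Gaussian log ratio equals $f$ for every $\tau$, so $y_2-y_1=q/\tau$. Hence $|\psi(y_1)-\psi(y_2)|\lesssim|q_\tau|$. Part (d) follows from
\[
p_1(1-\eta)-p_2\eta=\frac{\varphi_1\varphi_2}{\varphi_1+\varphi_2}\{\psi(y_1)-\psi(y_2)\},
\]
from $|p_1-p_2|\le C|\varphi_1-\varphi_2|+\min(\varphi_1,\varphi_2)|\psi(y_1)-\psi(y_2)|$, and from $|\varphi_1-\varphi_2|=\min(\varphi_1,\varphi_2)(e^{|f|}-1)$.
\end{proof}

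\begin{lemma}\label{l:risk}
Let $F$ be a quadratic in $z_I$, where $I\supset I_0$ and $|I|\le p/4$. Let $\sqrt{s/p}\le r\le1$. If $\|F/(2\tau)-f\|_\tau\lesssim ru_\tau$ for all $\tau$, then $R(G_F)-R^*\lesssim\Phi_i(r)$ on $\cP_i$.
\end{lemma}

\begin{proof}
The rule $G_f$ is allowed to see $\tau$, and it is optimal for the pair $\varphi_1,\varphi_2$. In case (G) it follows that $R(G_f)\le R^*$. In case (E), $G_f$ and a competing rule together use at most $2s$ coordinates. On these, $p_j$ and $\varphi_j$ are within total variation $Cs/p$ by Lemma \ref{l:basic}(d). So $R(G_f)\le R^*+Cs/p$ in both cases.

Fix $\tau$, and put $H=F/(2\tau)-f$ and $d=Cru_\tau$. The rules $G_F$ and $G_f$ differ only where $|f|\le|H|$. Moreover
\[
|q_\tau|\one\{|f|\le|H|\}\le|H|\one\{|f|\le|H|\}+|q_\tau|\one\{|f|\le|q_\tau|\}.
\]
Take $\alpha$ from Lemma \ref{l:basic}(c). By part (d), the difference of the conditional risks is at most a constant times
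\[
\int|H|e^{|H|}\one\{|f|\le|H|\}\varphi^{(\alpha)}+\int|q_\tau|\one\{|f|\le|q_\tau|\}\varphi^{(\alpha)}.
\]
If $d\le c$, Lemma \ref{l:gauss} bounds this by $Cd\,\omega(d)$. If $d>c$, we bound the difference by $1\lesssim\min(d,d^2)$. Averaging over $\tau$ gives $Cr$ on $\cP_0$ and $Cr^2$ on $\cP_2$.

On $\cP_1$, the bound $\Delta(\tau)\lesssim u_\tau$ gives $d\,\omega(d)\lesssim\Phi_1(r)u_\tau^2/\Delta(\tau)$. By Jensen's inequality, $1/M\le\E\Delta(\tau)\lesssim\Delta(1)$. Splitting at $\tau=1$, we get $\E\{u_\tau^2/\Delta(\tau)\}\le4M+\E u_\tau^2/\Delta(1)\lesssim1$.
\end{proof}

\subsection{The proof of Theorem \ref{t:est}}
\subsubsection{Auxiliary lemmas}

Let $\|y\|_I=\sup\{v^Ty:v\in\R^I,\ v^T\Sigma_1v\le1\}$. We call $(m,\hat\mu_1,\hat\mu_2,\widehat V)$ an \emph{$r$-accurate pilot} if $m\le p/8$, $s/m\lesssim r^2$ and, for $j=1,2$,
\[
\|\hat\mu_j-\mu_j\|_{I_0}\lesssim r,\qquad\max_{|I|\le2m}\|\hat\mu_j-\mu_j\|_I\lesssim1,\qquad\widehat V\asymp\Sigma_{1,JJ}.
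\]

\begin{lemma}\label{l:pilot}
Steps 1 and 2 give a $\rho$-accurate pilot with probability at least $1-C/p$.
\end{lemma}

\begin{proof}
The conditions on $m$ are clear. Apply (T1) to each support of size $d$, with $x=3d\log p$. With probability at least $1-C/p$, for all $v\ne0$ and all intervals $B$,
\begin{equation}\label{eq:slab}
|\widetilde P_j(v^TZ\in B)-P_j(v^TZ\in B)|\le\eps+K\sqrt{\|v\|_0\log p/n}.
\end{equation}
The criterion of Step 1 is then at most $\eps$ at $\mu_j$. Let $1\le|I|\le2m$, and let $v\in\R^I$ with $v^T\Sigma_1v=1$ attain $t=\|\mu_j-\hat\mu_j\|_I$. The density of $W_1$ is bounded, and is bounded below on $[0,1]$. Since $P(\tau\le1)\ge1/2$, for a universal $c_2$ we have
\[
c_2\min\Big\{1,\frac t{\sqrt{v^T\Sigma_jv}}\Big\}\le P_j\big(v^T(Z-\hat\mu_j)>0\big)-\frac12\le2\eps+\frac1n+2K\sqrt{\frac{|I|\log p}n}.
\]
The right side is less than $c_2$ when $c_0$ and $\rho$ are small. This proves both bounds on the centers, and also $\|\hat\mu_1-\mu_1\|_J\le1$.

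Now let $v\in\R^J$ with $v^T\Sigma_1v=1$. Under $P_1$, the event $|v^T(Z-\hat\mu_1)|\le3$ has probability at least $P(\tau\le1)P(|W_1|\le2)\ge3/8$. The event $|v^T(Z-\hat\mu_1)|\le c$ has probability at most $Cc\,\E\tau^{-1/2}\le1/8$ for small $c$. The right side of \eqref{eq:slab} is less than $1/8$, so $c\le\hat\sigma(v_J)\le3$. The criterion of Step 2 is thus bounded at $\Sigma_{1,JJ}$, and therefore at $\widehat V$. Hence $\widehat V\asymp\Sigma_{1,JJ}$.
\end{proof}

Fix an $r$-accurate pilot. Then $a=m^{-1}\tr(\widehat V^{-1}\Sigma_{1,JJ})\asymp1$. Dividing $T$, $\bE$ and $\gamma$ by $a$ changes neither $\eta_\theta$ nor the sign of $Q_\theta$. \emph{We make this normalization in the analysis}, and we put $\theta^*=(D,\beta,\ell)$.

In the coordinates $x$, the matrix $B_0$ of $T$ now has trace 1. It has exactly $m$ nonzero eigenvalues, each of order $1/m$. Let $\Pi_I$ be the orthogonal projection onto $\Sigma_1^{1/2}\R^I$, so that $\|\Pi_I\Sigma_1^{-1/2}y\|=\|y\|_I$. If $|I|\le2m$ and $I$ contains $J$ and the coordinates used by $(\bE,\gamma)$, then
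\begin{equation}\label{eq:rep}
Q_\theta=(x-e)^TA(x-e)+b_0^T(x-e'),\qquad A=\Sigma_1^{1/2}\bE\Sigma_1^{1/2}-hB_0,\quad b_0=-2\Sigma_1^{1/2}\gamma .
\end{equation}
Here $e=\Pi_I\Sigma_1^{-1/2}(\hat\mu_1-\mu_1)$ and $e'=\Pi_I\Sigma_1^{-1/2}\{(\hat\mu_1+\hat\mu_2)/2-\mu_1\}$ have bounded norms. The linear and constant coefficients of $Q_\theta$ are $b=b_0-2Ae$ and $F_0=e^TAe-b_0^Te'$. Therefore
\begin{equation}\label{eq:tie}
|F_0|\lesssim\|A\|_F+\|b\|\asymp\|A\|_F+\|b_0\| .
\end{equation}
This relation lets us pass from accuracy at typical values of $\tau$ to accuracy at all values.

Lemma \ref{l:basic}(a), applied to $T=(x-e)^TB_0(x-e)$, gives
\begin{equation}\label{eq:T}
\|T/\tau-1\|_\tau\lesssim m^{-1/2}u_\tau .
\end{equation}
The quadratic $\hat q=Q_{(D,\beta,0)}$ is $q$ with estimated centers. Since $h=0$, it has the form \eqref{eq:rep} with $I=I_0$, where $\|e\|+\|e'-\Pi_{I_0}\delta_0/2\|\lesssim r$. Hence $N(\hat q-q)\lesssim r$. We have
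\[
\frac{Q_{\theta^*}}{2\tau}-f=\frac{\hat q-q}{2\tau}-\frac\ell2\Big(\frac T\tau-1\Big)
\]
and $|\ell|m^{-1/2}\lesssim r$. By Lemma \ref{l:basic}(a), for every $\theta$ and $\tau$,
\begin{equation}\label{eq:approx}
\|Q_\theta/(2\tau)-f\|_\tau\lesssim\{r+N(Q_\theta-Q_{\theta^*})\}u_\tau .
\end{equation}

\begin{lemma}\label{l:fit}
Let $\rho\lesssim r\le c$. Condition on the first halves of the samples, and suppose that they give an $r$-accurate pilot and a set $\Theta\subset\{|\theta|\le m/4\}$. Suppose that some $\bar\theta\in\Theta$ has $|\bar\theta|\lesssim s$ and $N(Q_{\bar\theta}-Q_{\theta^*})\lesssim r$. Then, with probability at least $1-C/p$, the minimizer $\hat\theta$ of \eqref{eq:crit} over $\Theta$ satisfies $N(Q_{\hat\theta}-Q_{\theta^*})\lesssim r$.
\end{lemma}

\begin{proof}
Expectations in this proof refer to a new clean observation $(\tau,Z,Y)$, where $Y$ is the indicator of class 1. Each use of Lemma \ref{l:basic}(d) involves at most $m+m/2+s\le2m$ coordinates.

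\emph{Uniform deviation.} Fix the supports of $\theta$ and $\theta'$, of total size $d-2$. Then $Q_\theta/T$ and $Q_{\theta'}$ range over linear spaces of total dimension at most $d$. The functions in $\Xi$ therefore form classes of VC-subgraph dimension $O(d)$. There are at most $(4p^2)^d$ such pairs of supports. By (T1) with $x=4d\log p$, with probability at least $1-C/p$,
\begin{equation}\label{eq:dev}
\big|\Xi(\theta,\theta')-2\E[(Y-\eta_\theta)\one\{Q_{\theta'}>0\}]\big|\le\pi(\theta)+\pi(\theta')+2\eps\quad\text{for all }\theta,\theta' .
\end{equation}
Contamination contributes only $2\eps$ because the functions take values in $[0,1]$.

\emph{An $L^1$ bound.} For all real $y$ and $v>0$ we have $|\Lambda(y/v)-\Lambda(y)|\lesssim|v-1|$. For $v\in[1/2,2]$ this holds because $y\Lambda'(y)$ is bounded, and otherwise it is trivial. Thus
\[
|\eta_{\bar\theta}-\eta|\lesssim|T/\tau-1|+|Q_{\bar\theta}/(2\tau)-f| .
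\]
By \eqref{eq:T}, \eqref{eq:approx} and $p_j\lesssim\varphi_j$, it follows that $\E|\eta_{\bar\theta}-\eta|\lesssim r$. For $\theta'\in\Theta-\Theta$, Lemma \ref{l:basic}(b),(d) give $|\E[(Y-\eta)\one\{Q_{\theta'}>0\}]|\lesssim\sqrt{s/p}$. Hence
\begin{equation}\label{eq:res}
|\E[(Y-\eta_{\bar\theta})\one\{Q_{\theta'}>0\}]|\lesssim r .
\end{equation}
Together with \eqref{eq:dev}, this yields $\Psi(\hat\theta)\le\Psi(\bar\theta)+1/n\lesssim r$. Taking $\theta'=0$ in \eqref{eq:crit} shows that $\pi(\hat\theta)\lesssim r$.

Next take $\theta'=\pm(\hat\theta-\bar\theta)$, for which $\pi(\theta')\le\pi(\hat\theta)+\pi(\bar\theta)\lesssim r$. For these two choices, \eqref{eq:dev} shows that \eqref{eq:res} also holds with $\hat\theta$ in place of $\bar\theta$. The difference $\eta_{\hat\theta}-\eta_{\bar\theta}$ has the sign of $F=Q_{\hat\theta-\bar\theta}$. Subtracting, we obtain
\begin{equation}\label{eq:L1}
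\E|\eta_{\hat\theta}-\eta_{\bar\theta}|\lesssim r .
\end{equation}

\emph{From $L^1$ to coefficients.} By Assumption \ref{a:rad}, $\tau\in[(4M)^{-1/2},1]$ with probability at least $1/4$. Write $F=x^TAx+b^Tx+F_0$. For such $\tau$, \eqref{eq:tie} gives
\[
\|F\|_{L^2(\varphi_1)}^2=2\tau^2\|A\|_F^2+\tau\|b\|^2+(\tau\tr A+F_0)^2\gtrsim N(F)^2 .
\]
Consider the events $|F|<cN(F)$, $|T/\tau-1|>1/2$ and $|Q_{\bar\theta}|>C$. Their $\varphi_1$-probabilities are below any prescribed constant when $c$ and $r$ are small and $C$ is large. For the first event this is (T3), and for the second it follows from \eqref{eq:T}. For the third, use \eqref{eq:approx} and Lemma \ref{l:basic}(b).

Since $p_1\lesssim\varphi_1$, none of the three events occurs with conditional probability at least $1/2$ in class 1. In that case $Q_{\bar\theta}/(2T)$ is bounded and $|F/(2T)|\gtrsim N(F)$, so $|\eta_{\hat\theta}-\eta_{\bar\theta}|\gtrsim\min\{1,N(F)\}$. Now \eqref{eq:L1} and $r\le c$ give $N(F)\lesssim r$. The triangle inequality completes the proof.
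\end{proof}

\subsubsection{Main proof}
Apply Lemmas \ref{l:pilot} and \ref{l:fit} with $r=\rho$ and $\bar\theta=\theta^*$, noting that $s\le m/4$ for small $\rho$. With probability at least $1-C/p$,
\begin{equation}\label{eq:N}
N(Q_{\hat\theta}-Q_{\theta^*})\lesssim\rho .
\end{equation}
Write $\hat\theta-\theta^*=(\bE,\gamma,h)$. By \eqref{eq:rep} and \eqref{eq:tie}, $\|A\|_F+\|\Sigma_1^{1/2}\gamma\|\lesssim\rho$. The matrix $\bE$ has rank at most $m/2$, while $B_0$ has $m$ eigenvalues of order $1/m$. The Eckart--Young theorem gives $\|A\|_F\gtrsim\|hB_0\|_F$. Hence $\|\Sigma_1^{1/2}\bE\Sigma_1^{1/2}\|_F\lesssim\rho$. Undoing the normalization proves the theorem. \qed

\subsection{The proof of Theorem \ref{t:main}}
Suppose that the pilot is $\rho$-accurate and \eqref{eq:N} holds. By \eqref{eq:approx}, Lemma \ref{l:risk} applies to $F=Q_{\hat\theta}$ with $r=\rho$, and gives $R(\widehat G)-R^*\lesssim\Phi_i(\rho)$. The complementary event contributes at most $C/p\lesssim\Phi_i(\rho)$ to the expectation. \qed

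\subsection{The proof of Theorem \ref{t:lower}}
(a) Take case (G) with $\tau=1$, and write $z=(U,V)\in\R^3\times\R^{p-3}$. Let class 1 be $N(0,\Id)$. In class 2 let $U\sim N(0,\Gamma_i)$ and $V\sim N(b,\Id)$ be independent, where
\[
\Gamma_0=\Id_3,\qquad\Gamma_1=\operatorname{diag}(2,\tfrac12,1),\qquad\Gamma_2=2\Id_3,\qquad\|b\|_0\le s-3,\qquad\|b\|=t\le1 .
\]
This model lies in $\cP_i$. Its log likelihood ratio is $f_b=f^{(i)}(U)-b^TV+t^2/2$, where
\[
f^{(0)}=0,\qquad f^{(1)}=U_2^2/2-U_1^2/4,\qquad f^{(2)}=\tfrac32\log2-\|U\|^2/4 .
\]
In each case $P_1(|f^{(i)}|\le t)\gtrsim\Phi_i(t)/t$. For $i=1$ this holds because $f^{(1)}$ is a product of two linear forms whose joint density is bounded below on the unit square. For $i=2$, the density of $f^{(2)}$ is positive near zero.

Let $\mathcal E_b(G)$ be the excess risk of a fixed rule $G$. It is the integral of $\frac12|1-e^{-f_b}|\,dP_1$ over $\{G\ne G_{f_b}\}$. Suppose that $\|b'\|=t$ and $b^Tb'\le3t^2/4$. The event
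\[
|f^{(i)}(U)|\le t,\qquad b^TV\le-3t,\qquad b'^TV\ge3t
\]
has $P_1$-probability at least $c\Phi_i(t)/t$. On it $f_b\ge t$ and $f_{b'}\le-t$, so $G$ disagrees with one of the two Bayes rules. Hence
\begin{equation}\label{eq:pair}
\mathcal E_b(G)+\mathcal E_{b'}(G)\gtrsim\Phi_i(t).
\end{equation}

First take $t=\eps$ and $b'=-b$. The two laws of class 2 are within total variation $\eps$, so the same training law is admissible under both. Then \eqref{eq:pair} gives the lower bound $c\Phi_i(\eps)$.

Next use clean samples and put $k=s-3$. There is a set of vectors in $\{0,1\}^{p-3}$ of weight $k$, with pairwise Hamming distances at least $k/2$ and log cardinality at least $ck\log\{(p-3)/k\}\gtrsim s\log p$ \citep[Lemma 4.10]{Mas}. Scale them to norm $t=c\sqrt{s\log p/n}$. All pairs satisfy \eqref{eq:pair}, and the Kullback--Leibler divergences between the training laws are at most $4nt^2$. By Fano's inequality, the minimizer of $b\mapsto\mathcal E_b(G)$ over this set is wrong with probability at least $1/2$ for some true $b$. On that event $\mathcal E_b(G)\gtrsim\Phi_i(t)$. The two lower bounds together give $c\Phi_i(\rho_0)$.

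(b) Use case (G) with the scatter matrices for $i=2$. Let $\tau=t^4$ with probability $\eps/2$, and $\tau=1$ otherwise. Consider the two models $\mu_1=-\mu_2=\pm te_4$, where $e_4$ is the fourth coordinate vector. For $t\le\eps/2$ their class laws are within total variation $\eps$, so they admit the same training law.

Let $B_t$ be the Bayes risk given $\tau=1$, which is the same in both models. As $t\to0$, both have $R^*\le(1-\eps/2)B_t+o(1)$. Indeed, one may classify by the sign of $z_4$ when $|z_4|\le2t$, and by the Bayes rule for $\tau=1$ elsewhere.

Given $\tau=t^4$, class 1 of either model and class 2 of the other have the same center. Their total variation distance is that between $N(0,\Id_3)$ and $N(0,2\Id_3)$, a constant below 1. So the two risks of any rule sum to at least $2(1-\eps/2)B_t+c\eps$. Letting $t\to0$ proves (b). \qed

\subsection{The proof of Theorem \ref{t:poly}}\label{sec:poly}
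\subsubsection{Auxiliary lemmas}

The first lemma adapts the semidefinite approach of \citet{BDLS}, with coordinatewise clipping as in \citet{DKLP}.

\begin{lemma}\label{l:oracle}
Let $\xi$ be a random vector with at most $p^2$ coordinates. Suppose that $\max_i\E\xi_i^4\le\lambda^4$ and $\E\xi\xi^T\preceq\lambda^2(\Id+B)$ with $\|B\|_{\max}\le1/k$. We observe $b\ge k^2\log p$ independent draws from a law within total variation $4\eps$ of that of $\xi$. Given $\lambda,k,\eps$, one can compute $\hat\xi$ in polynomial time so that, with probability at least $1-p^{-2}$,
\[
\|\hat\xi-\E\xi\|_{2,k}\lesssim\lambda\big(\sqrt\eps+\sqrt{k\log p/b}\big).
\]
\end{lemma}

\begin{proof}
Take $\lambda=1$. Couple the observations with clean draws, and clip every coordinate at $\pm(b/\log p)^{1/4}$. Call the clipped clean vectors $\zeta_l$ and the clipped observations $\zeta_l'$. By the fourth moment bound, clipping changes each first and second moment by $O(\sqrt{\log p/b})$. Bernstein's inequality shows that, with the stated probability:
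\begin{itemize}
\item the empirical first and second moments of the $\zeta_l$ are entrywise within $C\sqrt{\log p/b}\le C/k$ of those of $\xi$;
\item $\zeta_l'\neq\zeta_l$ for at most $\eps'b$ indices, where $\eps'=8\eps+C\log p/b$.
\end{itemize}
Find $w\in[0,1]^b$ and a symmetric $B'$ such that
\[
\sum_lw_l\ge(1-\eps')b,\qquad\|B'\|_{\max}\le(C+1)/k,\qquad b^{-1}\sum_lw_l\zeta_l'\zeta_l'^T\preceq\Id+B' .
\]
This semidefinite program is feasible, since the indicator of the unaltered indices is a solution. Solving it to inverse polynomial accuracy changes only the constants below. Return $\hat\xi=b^{-1}\sum_lw_l\zeta_l'$.

For a $k$-sparse unit vector $v$, both $b^{-1}\sum w_l(v^T\zeta_l')^2$ and $b^{-1}\sum(v^T\zeta_l)^2$ are bounded. Also
\[
\hat\xi-b^{-1}\sum_l\zeta_l=b^{-1}\sum_{l\text{ altered}}w_l\zeta_l'-b^{-1}\sum_lw_l'\zeta_l,
\]
where $w_l'=1$ for altered indices and $w_l'=1-w_l$ otherwise. Since $\sum w_l'\le2\eps'b$, the Cauchy--Schwarz inequality bounds the inner product with $v$ by $C\sqrt{\eps'}$. The clean mean is within $C\sqrt{k\log p/b}$ of $\E\xi$ in $\|\cdot\|_{2,k}$.
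\end{proof}

For independent $Z,Z'$ from $P_j$, let $U_j=\sqrt p\,(Z-Z')/\|Z-Z'\|$ and $S_j=\E U_jU_j^T$. Put $\bar\lambda=\tr\Sigma_1/p$. The eigenvalue expansion used next is standard; see \citet{LZ}.

\begin{lemma}\label{l:sign}
Under the conditions of Theorem \ref{t:poly}, $\|S_j-\Sigma_j/\bar\lambda\|_F\lesssim\sqrt{s/p}$. Moreover, $\E(v^TU_j)^8\lesssim\|v\|^8$ and $\Var(U_j^THU_j)\lesssim\|H\|_F^2$ for all vectors $v$ and matrices $H$.
\end{lemma}

\begin{proof}
The difference $Z-Z'$ is elliptical with center zero. Thus $U_j$ has the law of $\sqrt p\,\Sigma_j^{1/2}W/\|\Sigma_j^{1/2}W\|$, with $W$ uniform on the sphere of radius $\sqrt p$. The denominator is of order $\sqrt p$, which gives the moment bound. The map $W\mapsto U_j$ is $C$-Lipschitz, so the Poincar\'e inequality on the sphere gives $\Var(U_j^THU_j)\lesssim\E\|(H+H^T)U_j\|^2\lesssim\|H\|_F^2$.

Let $\lambda_i$ be the eigenvalues of $\Sigma_j$. In its eigenbasis, $S_j$ is diagonal with entries $p\,\E\{\lambda_ig_i^2/(\lambda_ig_i^2+X_i)\}$, where $g$ is standard Gaussian and $X_i=\sum_{l\ne i}\lambda_lg_l^2$. We have $\E X_i^{-2}\lesssim p^{-2}$ and
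\[
\E\frac1{X_i}-\frac1{\E X_i}=\E\frac{(X_i-\E X_i)^2}{X_i(\E X_i)^2}=O(p^{-2}).
\]
So the $i$th entry is $p\lambda_i/\tr\Sigma_j+O(1/p)$, and $\|S_j-p\Sigma_j/\tr\Sigma_j\|_F\lesssim p^{-1/2}$. Finally, $\Sigma_1-\Sigma_2=\Sigma_1D\Sigma_2$ has rank at most $s$ and bounded Frobenius norm. Hence $|\tr\Sigma_1-\tr\Sigma_2|\lesssim\sqrt s$, which gives the first claim.
\end{proof}

Let $\mathcal H_k$ keep the $k$ entries of largest modulus and set the others to zero. If $y^*$ is $s$-sparse and $k>s$, then
\begin{equation}\label{eq:HT}
\|\mathcal H_k(y)-y^*\|\le\big(1+\sqrt{s/(k-s)}\big)\|y-y^*\|_{2,2k},
\end{equation}
with the Frobenius norm on the left for matrices. Indeed, let $I$ be the retained set and $I^*$ the support of $y^*$. Then $\mathcal H_k(y)-y^*=(y-y^*)_{I\cup I^*}-y_{I^*\setminus I}$. Each entry of the last term is no larger in modulus than any entry of $y-y^*$ on $I\setminus I^*$, and there are at least $k-s$ such entries.

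\subsubsection{Main proof}
Put $r=\rho_1$, $k=\lceil Cs\rceil$ and $L=\lceil C\log\min(n,p)\rceil$. We run four recursions of $L$ steps, for $\mu_1,\mu_2,D$ and $\beta$. Step $l$ of each calls Lemma \ref{l:oracle} on a fresh batch of
\[
b_l=\big\lfloor cn\{L^{-1}+(L-l+1)^{-2}\}\big\rfloor
\]
draws. Each draw uses at most two observations per class, so its law is within $4\eps$ of the clean law. For small $c$, all batches fit into the first halves of the samples and leave at least $n/2$ observations per class unused.

Let $\vartheta_l=\sqrt\eps+\sqrt{k\log p/b_l}$. By the sample size condition, $b_l\ge k^2\log p$ and $\vartheta_l$ is below any prescribed constant. Also $\vartheta_l\lesssim(L-l+1)r$. We show that in each recursion an error of at most $d_{l-1}$ leads to a next error of at most
\begin{equation}\label{eq:rec}
(1-c)d_{l-1}+C(1+d_{l-1})\vartheta_l+Cr\ \le\ d_l:=(1-c/2)d_{l-1}+C(\vartheta_l+r).
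\end{equation}
Starting from $d_0=C\sqrt k$, this gives $d_L\lesssim r$. The numbers $d_l$ are deterministic, and step $l$ uses $\lambda=C(1+d_{l-1})$. All calls succeed with probability at least $1-C/p$.

\emph{Centers.} Fix a class and drop its index. Let $\mu^0$ be the coordinatewise median of the unused observations. Each coordinate of $Z-\mu$ is symmetric and lies in $[0,1]$ with probability at least $c$. By Hoeffding's inequality, $\|\mu^0-\mu\|_{\max}\le1$ with probability at least $1-1/p$.

Put $w(z)=\{1-\|z-\mu^0\|^2/(Cp)\}_+$ and $y=Z-\mu$. For large $C$, $\bar w=\E w(Z)\in[c,1]$, because $P(\tau\le1)\ge1/2$. Both $w(\mu+y)$ and $w(\mu-y)$ vanish unless $\|\Sigma^{-1/2}y\|\lesssim\sqrt p$. On that event, unit linear forms in $y$ have bounded fourth moments. Moreover
\[
|w(\mu+y)-w(\mu-y)|\lesssim|y^T(\mu^0-\mu)|/p .
\]
Since $y$ is symmetric, it follows that $\|\E\{w(Z)y\}\|\lesssim\|\mu^0-\mu\|/p\le p^{-1/2}$.

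At step $l$, take $\xi=w(Z)(Z-\mu^{l-1})$ and set $\mu^l=\mu^{l-1}+\hat\xi$. Suppose that $v=\mu-\mu^{l-1}$ has $\|v\|_{2,k}\le d_{l-1}$. Separating its $k$ largest entries gives $v=v'+v''$ with $\|v'\|\le d_{l-1}$ and $\|v''\|_{\max}\le d_{l-1}/\sqrt k$. Then $\E\xi\xi^T\preceq C(1+d_{l-1}^2)\Id+3v''v''^T$, so Lemma \ref{l:oracle} applies. The identity
\[
\mu-\mu^l=(1-\bar w)v-\E\{w(Z)y\}-(\hat\xi-\E\xi)
\]
gives \eqref{eq:rec} in the norm $\|\cdot\|_{2,k}$. The final iterates therefore satisfy $\|\hat\mu_j-\mu_j\|_{2,k}\lesssim r$.

Take $m=\lfloor s/(8r^2)\rfloor\le p/8$ and $\widehat V=\Id_m$. Then $\|\hat\mu_j-\mu_j\|_{2,2m}\lesssim r\sqrt{m/s}\lesssim1$, so this pilot is $r$-accurate.

\emph{Coefficients.} We solve the estimating equations of \citet{ZCL} and \citet{CZ}, with spatial signs as in \citet{SF}, by the robust hard thresholding scheme of \citet{LLC}. By Lemma \ref{l:sign}, $S_j\asymp\Id$ and $\|S_1-S_2\|_F\lesssim1$. The same lemma and the identities $\Sigma_1D\Sigma_2=\Sigma_1-\Sigma_2$ and $\Sigma_2\beta=\mu_2-\mu_1$ give
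\begin{equation}\label{eq:ee}
\|S_1(\bar\lambda D)S_2-S_1+S_2\|_F\lesssim r,\qquad\|S_2(\bar\lambda\beta)-\hat\mu_2+\hat\mu_1\|_{2,2k}\lesssim r .
\end{equation}
Start from $\bE^0=0$ and $\gamma^0=0$. At step $l$, with $U_1,U_2$ independent, take
\[
\xi=(U_1^T\bE^{l-1}U_2)U_1U_2^T-U_1U_1^T+U_2U_2^T,\qquad\xi'=U_2U_2^T\gamma^{l-1}.
\]
Their means are $S_1\bE^{l-1}S_2-S_1+S_2$ and $S_2\gamma^{l-1}$.

Conditioning on $U_2$ and using Minkowski's inequality, Lemma \ref{l:sign} gives $\|U_1^THU_2\|_{L^8}\lesssim\|H\|_F$. It also gives $\|U_1^THU_1-U_2^THU_2\|_{L^2}\lesssim\|H\|_F$. So the hypotheses of Lemma \ref{l:oracle} hold with $B=0$, for $\lambda\ge C(1+\|\bE^{l-1}\|_F)$ and $\lambda\ge C\|\gamma^{l-1}\|$ respectively. For a small constant $c_3$, set
\[
\bE^l=\mathcal H_k(\bE^{l-1}-c_3\hat\xi),\qquad\gamma^l=\mathcal H_k\{\gamma^{l-1}-c_3(\hat\xi'-\hat\mu_2+\hat\mu_1)\}.
\]
The linear maps $H\mapsto H-c_3S_1HS_2$ and $v\mapsto v-c_3S_2v$ have norm at most $1-c$, where $c$ does not depend on $k$. Choose $k/s$ large enough. Then \eqref{eq:HT} and \eqref{eq:ee} give \eqref{eq:rec} for the errors $\|\bE^l-\bar\lambda D\|_F$ and $\|\gamma^l-\bar\lambda\beta\|$. Hence $\widetilde D=\{\bE^L+(\bE^L)^T\}/2$ and $\tilde\beta=\gamma^L$ satisfy
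\[
\|\widetilde D-\bar\lambda D\|_F+\|\tilde\beta-\bar\lambda\beta\|\lesssim r,\qquad\|\widetilde D\|_0+\|\tilde\beta\|_0\le3k\le m/4 .
\]

\emph{Calibration.} Define $\widehat G_{\rm poly}$ by Step 3, with the pilot above and
\[
\Theta=\big\{(t\widetilde D,t\tilde\beta,h):t,h\in n^{-1}\mathbb Z\cap[-n,n]\big\}.
\]
Both $\Theta$ and $\Theta-\Theta$ have $O(n^4)$ elements, so the whole procedure takes polynomial time.

After the normalization by $a$, the elements of $\Theta$ are $(t\widetilde D/a,t\tilde\beta/a,h)$. Choose $t$ within $1/n$ of $a/\bar\lambda$. Then $H=t\widetilde D/a-D$ and $v=t\tilde\beta/a-\beta$ satisfy $\|H\|_F+\|v\|\lesssim r$. Since $H$ has rank $O(s)$, we have $|\tr(H\Sigma_1)|\lesssim r\sqrt s$. Choose $h$ within $1/n$ of $\ell+\tr(H\Sigma_1)$, and call the resulting parameter $\bar\theta$.

The matrix of $Q_{\bar\theta}-Q_{\theta^*}$ is $\Sigma_1^{1/2}H\Sigma_1^{1/2}-(h-\ell)B_0$. Its trace has modulus at most $1/n$, and its Frobenius norm is at most $Cr(1+\sqrt{s/m})\lesssim r$. By \eqref{eq:tie}, $N(Q_{\bar\theta}-Q_{\theta^*})\lesssim r$. Lemma \ref{l:fit}, the bound \eqref{eq:approx} and Lemma \ref{l:risk} now give $R(\widehat G_{\rm poly})-R^*\lesssim\Phi_i(r)$ outside an event of probability $C/p\lesssim\Phi_i(r)$. \qed

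\end{document}
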